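\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\hE}{\widehat{E}}

\title{Exact Representation Learning in the ReLU Model at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazumdar and Rawat asked how to learn the representation behind data generated by a ReLU-network with unknown weights and random biases. They gave an error bound in Frobenius norm for a single layer. We obtain exact recovery in polynomial time, and we remove the restriction to one layer.

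For one layer, let $Y=\relu(M+b\one^T)$, where $M$ is any matrix of rank at most $k$ with entries in $[-\gamma,\gamma]$, and each bias exceeds $\gamma$ with probability $q>0$. Consider the rows of $M+b\one^T$ that could be determined if the row space of $M$ were known. We recover all of them exactly, except for at most $k/q$ in expectation. No estimator improves on our worst-case count by more than a factor $2e$. For weights in general position and width $\Omega(k/q)$ there are, with high probability, no exceptions.

For networks of any depth, we recover the latent vector and every hidden layer exactly, up to affine changes of coordinates, on a $1-\epsilon$ fraction of the data. The weights are not random. The latent distribution is unknown and may, for example, be log-concave. The running time is a polynomial whose degree depends on neither the depth nor the latent dimension. We require that each layer has a spanning set of almost always active neurons, and that independent inputs have different activation patterns in each layer. We derive both properties from explicit conditions on the weights, the biases and the latent density.
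\end{abstract}

\section{Introduction}

Let $\relu(x)=\max\{x,0\}$, applied entrywise to vectors and matrices. A generative ReLU-network with $l$ layers turns a latent vector $c\in\R^k$ into an observation $y\in\R^d$ by the rule
\begin{align}\label{eq:model}
h_0(c)=c,\qquad h_t(c)=\relu\big(A_th_{t-1}(c)+b^{(t)}\big)\in\R^{d_t},\qquad y=h_l(c).
\end{align}
In representation learning one sees $y^1,\dots,y^n$, but neither the network nor the latent vectors $c^1,\dots,c^n$. Mazumdar and Rawat \cite{MR18} posed this problem and studied it for $l=1$. Their weights and latent vectors are arbitrary, while the biases are drawn at random once and shared by all observations. Building on \cite{DPBW14}, they bound the Frobenius error of a likelihood-based estimate of $M=A_1[c^1\cdots c^n]$. They also suggest that deeper networks might be treated one layer at a time. This leaves two questions.
\begin{enumerate}
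\item \textbf{One layer:} How much of $M$ can be recovered exactly, and can this be done efficiently?
\item \textbf{Many layers:} Can the latent vectors of a deep network be recovered efficiently, without random weights and without knowing the latent distribution?
\end{enumerate}
We answer the first question and give a positive answer to the second for a broad class of networks. We do not treat the other problem of \cite{MR18}, recovery from outliers when the network is known.

Later work on one layer assumes more structure. Wu, Dimakis and Sanghavi \cite{WDS19} estimate a layer with Gaussian latent vectors and nonnegative biases, and treat a two-layer case through nonnegative matrix factorization. Liu et al.\ \cite{LWHQB24} complete a positive semidefinite matrix from its nonnegative entries. They prove uniqueness and local strong convexity under conditions that hold for Gaussian factors of logarithmic rank. They also point out that it is unclear how to solve the program of \cite{MR18}. Cui and Xu \cite{CX26} obtain approximate identifiability for one-layer decoders with an unspecified prior.

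For deep networks, Kivva et al.\ \cite{KRRA22} prove identifiability up to an affine map under Gaussian mixture priors, without an efficient algorithm. Arora et al.\ \cite{ABGM14} learn deep threshold networks with sparse random weights. The algorithm of Chen, Klivans and Meka \cite{CKM20} observes the inputs, which are Gaussian, and takes time exponential in the size of the network. Some structural assumption is to be expected, because generators with one hidden layer are already hard to learn by statistical queries \cite{CLL22}. We know of no earlier polynomial-time guarantee for recovering the latent vectors of \eqref{eq:model} with many layers, non-random weights and an unknown latent distribution.

\medskip\noindent\textbf{Main result for a single layer.}
Let $\|M\|_\infty\le\gamma$, and let $q$ be the probability that a bias exceeds $\gamma$. Some rows of $M+b\one^T$ cannot be determined even when the row space of $M$ is given. Theorem~\ref{thm:one} recovers all other rows exactly, except for at most $k/q$ of them in expectation. This number depends on neither $d$ nor $n$, and Theorem~\ref{thm:lower} gives a matching lower bound. For weights in general position and $d\gtrsim k/q$, we obtain the column space of the weight matrix on the determined rows with zero error, and all latent vectors up to an affine map. The estimator learns a subspace from complete rows, as is done in adaptive matrix completion \cite{KS13,CBSW15}. Here the complete rows are supplied by the shared bias.

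\medskip\noindent\textbf{Main result for deep networks.}
Theorem~\ref{thm:deep} computes affine maps $\Phi_0,\dots,\Phi_{l-1}$ such that $\Phi_t(y)$ equals $h_t(c)$, up to a fixed injective affine map, outside a set of latent vectors of probability $\epsilon$. At fixed confidence it uses $\widetilde O(N^{10}K^4/\epsilon^4)$ observations. Here $N$ is the number of neurons, and $K$ is the product of a Lipschitz constant of the network, a bound on the bias densities and an isoperimetric constant of the latent distribution. No condition number appears in this bound. The theorem assumes a regularity property of the network, which Corollary~\ref{cor:explicit} deduces for expansive networks from assumptions in the spirit of \cite{MR18}. As in that paper, the observations are noiseless. The hidden weights themselves are not recovered. They are not identifiable in general, since always active neurons can be mixed linearly and unmixed by the next layer.

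The algorithm uses the identity $u(u-z)=0$ for $u=\relu(z)$, familiar from network verification \cite{RSL18}. Neurons with large biases carry $u$ and $z$ linearly to the output, so the data satisfy one quadratic equation for each remaining neuron, however deep it lies. Differentiating the equations reveals the linear piece through a data point, as in generalized PCA \cite{VMS05}. Their singular points reveal the folds at which this piece meets its neighbors. Folds are also the basis of extraction algorithms that query the inputs \cite{RK20,CJM20}. Our new step needs no inputs: intersecting the folds of two distant pieces isolates the direction contributed by one neuron of the top layer. We factor out these directions and repeat. An isoperimetric argument shows that the losses due to rarely switching neurons add over the layers, and do not multiply.

\medskip\noindent\textbf{Organization.}
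Section~\ref{sec:tools} fixes notation, states an isoperimetric lemma and defines the models. Section~\ref{sec:one} treats one layer, and Section~\ref{sec:deep} treats deep networks. Proofs of the supporting statements are in the appendices.

\section{Notations and Technical Tools}\label{sec:tools}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and $\Pi=I-\one\one^T/n$ for the centering matrix. The $i$-th rows of $M,Y,Z$, viewed as column vectors, are $m_i,y_i,z_i$. The submatrix of $M$ with rows in $S$ is $M_S$. The operator norm, Frobenius norm and largest absolute entry are $\|M\|$, $\|M\|_F$ and $\|M\|_\infty$. We use the Chernoff bound in the form $\pr(X<\avg X/2)\le e^{-\avg X/8}$, for a sum $X$ of independent indicators.

Running time counts exact operations on real numbers. In Section~\ref{sec:deep} these include drawing a Gaussian variable and finding the real roots of a univariate polynomial.

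\subsection{Isoperimetry and short random steps}
A probability measure $\mu$ with a density on $\R^k$ satisfies the \emph{Cheeger inequality with constant $\psi$} if
\begin{align}\label{eq:cheeger}
\inf_{a\in\R}\int|F-a|\,d\mu\le\psi\int\|\nabla F\|_2\,d\mu\qquad\text{for all bounded Lipschitz }F.
\end{align}
Every log-concave $\mu$ satisfies it with $\psi=O\big((\avg\|c-\avg c\|_2^2)^{1/2}\big)$ \cite{KLS95,B99}. The following lemma is a version of the conductance argument of \cite{LS93}, applied to the proximal sampler of \cite{LST21}. We prove it in Appendix~\ref{app:tools}. It is used only in the analysis.

\begin{lemma}\label{lem:step}
Let $\mu$ satisfy \eqref{eq:cheeger} and let $0<\theta\le1$. There is a random pair $(c,c^+)$, with both marginals equal to $\mu$, such that $\avg\|c-c^+\|_2^2\le2k\theta^2\psi^2$ and, for every measurable $S$,
\[
\min\{\mu(S),1-\mu(S)\}\le\frac{11}{\theta}\,\pr(c\in S,\ c^+\notin S).
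\]
\end{lemma}

\subsection{System Model}

\noindent\textbf{Model for a single layer.}
This is the model of \cite{MR18}. The matrices $A\in\R^{d\times k}$ and $C=[c^1\cdots c^n]\in\R^{k\times n}$ are fixed and unknown, and $M=AC$ satisfies $\|M\|_\infty\le\gamma$. We observe
\[
Y=\relu(Z),\qquad Z=M+b\one^T,
\]
where $b_1,\dots,b_d$ are independent copies of a random variable $B$ with density $p$. We put
\[
q=\pr(B>\gamma),\qquad q_0=\pr(|B|\le\gamma),
\]
and assume only that $q>0$.

\medskip\noindent\textbf{Model for deep networks.}
In \eqref{eq:model}, let $d_0=k$, $d_l=d$ and $N=d_1+\dots+d_l$. We number the neurons layer by layer and write $a_i$ and $b_i$ for the weight vector and bias of neuron $i$. A neuron $i$ of layer $t$ is \emph{active} at $c$ if $\langle a_i,h_{t-1}(c)\rangle+b_i>0$. We assume the following.
\begin{enumerate}
\item[(A1)] The weights are fixed. Any $k$ rows of $A_1$ are linearly independent, and $A_2,\dots,A_l$ have no zero entries.
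\item[(A2)] The biases are independent and have densities bounded by $p_{\max}$.
\item[(A3)] The latent vectors are i.i.d.\ and independent of the biases. Their unknown law $\mu$ has a density and satisfies \eqref{eq:cheeger}.
\end{enumerate}
Let $\Lambda$ bound the Lipschitz constants of the maps $c\mapsto\langle a_i,h_{t-1}(c)\rangle$ for all values of the biases. One may take $\Lambda=\max_t\|A_1\|\cdots\|A_t\|$. Let $K\ge\max\{1,p_{\max}\Lambda\psi\}$.

For given biases, we call the network \emph{$\rho$-regular} if it has two properties.
\begin{enumerate}
\item[(R1)] Each layer $t$ has a set of neurons, called \emph{anchors}, whose weight vectors span $\R^{d_{t-1}}$. With probability at least $1-\rho$ over $c\sim\mu$, all anchors of all layers are active.
\item[(R2)] With probability at least $1-\rho$, two independent latent vectors are \emph{separated}: their sets of active neurons differ in at least $k+3$ places in layer $1$, and in at least one place in every other layer.
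\end{enumerate}
The algorithm is not told which neurons are anchors.

\section{Representation learning in a single-layer ReLU-network}\label{sec:one}

Theorem~3 of \cite{MR18} states that a constrained likelihood maximizer satisfies, with high probability,
\begin{align}\label{eq:MR}
\|M-\widehat M\|_F^2\le C_0\,\frac{L_\gamma(p)\,\gamma\, d}{\beta_\gamma(p)\,\omega_p}.
\end{align}
The parameters $L_\gamma(p)$ and $\beta_\gamma(p)$ involve the ratios $p'/p$ and $(p')^2/p$ on $[-\gamma,\gamma]$. They presuppose a continuous density that is positive on this interval, and any such density has $q>0$.

\medskip\noindent\textbf{Choice of the benchmark.}
In the proof of \eqref{eq:MR}, $\omega_p$ is a lower bound on the probability that $-b_i$ falls into each of the $n-1$ gaps between consecutive entries of a row. Hence $\omega_p\le1/(n-1)$ there, and the bound is of order at least $nd$. This loss cannot be avoided, because some neurons never fire.

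\begin{proposition}\label{prop:dead}
Let $n$ be even. For every estimator there is a rank-one $M$, with $\|M\|_\infty=\gamma$ and $M\one=0$, such that $\avg\|M-\widehat M\|_F^2\ge\pr(B<-\gamma)\,\gamma^2nd$.
\end{proposition}

\begin{proof}
Fix $v\in\{\pm1\}^n$ with zero sum, and let $m_i=\gamma\varepsilon_iv$ for independent uniform signs $\varepsilon_i$. Given $b_i<-\gamma$, the matrix $Y$ is independent of $\varepsilon_i$, so the expected squared error in row $i$ is at least $\gamma^2n$. Sum over $i$ and take the worst signs.
\end{proof}

We therefore distinguish the rows that can be recovered from those that cannot. Let
\[
V=\spn\{\one,m_1,\dots,m_d\},\qquad\Nc(i)=\{j:Y_{i,j}>0\}.
\]
Call row $i$ \emph{determined} if no nonzero vector of $V$ vanishes on $\Nc(i)$, and let $\Ic$ be the set of determined rows. Almost surely $Z$ has no zero entry. So if a nonzero $v\in V$ vanishes on $\Nc(i)$, then $\relu(z_i+\alpha v)=y_i$ for all small $|\alpha|$. Thus $\Ic$ is exactly the set of rows for which $y_i$ and $V$ determine $z_i$. An estimator \emph{misses} row $i$ if $i\in\Ic$ and it does not output $z_i$ exactly.

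\subsection{Exact recovery from rectified observations}

Our estimator forms the subspace
\[
\widehat V=\spn\big(\{\one\}\cup\{y_i:\Nc(i)=[n]\}\big).
\]
If exactly one vector of $\widehat V$ agrees with $y_i$ on $\Nc(i)$, it outputs that vector as $\hat z_i$. Otherwise it leaves row $i$ blank. This takes $O(dnk^2)$ operations and needs no knowledge of $k$, $\gamma$ or $p$. Put
\[
r_\delta=\big\lceil\max\{2k,\,8\log(1/\delta)\}/q\big\rceil .
\]

\begin{theorem}\label{thm:one}
For every $M$ in the single-layer model, the expected number of missed rows is at most $q_0k/q$. With probability at least $1-\delta$, at most $r_\delta$ rows are missed.

If any $k$ rows of $A$ are linearly independent and $d\ge r_\delta$, then $\widehat V=V$ with probability at least $1-\delta$. In that case $\widehat Z_\Ic=Z_\Ic$, and all other rows are left blank.
\end{theorem}

\begin{proof}
A fully positive row equals $m_i+b_i\one$, so $\widehat V\subseteq V$. It follows that a determined row is recovered whenever $m_i\in\widehat V$. Every row with $b_i>\gamma$ is fully positive, so
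\[
V_i:=\spn\big(\{\one\}\cup\{m_j:j<i,\ b_j>\gamma\}\big)\subseteq\widehat V .
\]
Call $i$ \emph{new} if $m_i\notin V_i$. This event depends only on $b_1,\dots,b_{i-1}$. Each new index with $b_i>\gamma$ raises the dimension of $V_i$, and $\dim V\le k+1$. Hence there are at most $k$ such indices, and $q\sum_i\pr(i\text{ is new})\le k$.

A missed row is new. It also has $|b_i|\le\gamma$, since a larger bias puts $m_i$ in $\widehat V$ and a smaller one gives $\Nc(i)=\emptyset$. The expected number of missed rows is therefore at most $q_0\sum_i\pr(i\text{ is new})\le q_0k/q$.

The biases at successive new indices, continued by independent copies of $B$ if necessary, form an i.i.d.\ sequence. If there are more than $r_\delta$ new indices, then fewer than $k$ of the first $r_\delta$ terms exceed $\gamma$. By the Chernoff bound this has probability at most $e^{-qr_\delta/8}\le\delta$.

If $d\ge r_\delta$, the same bound shows that at least $k$ biases exceed $\gamma$ with probability at least $1-\delta$. When the corresponding rows of $A$ span $\R^k$, we have $\widehat V=V$. The last claim then follows from the definition of $\Ic$.
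\end{proof}

The first bound is optimal for every bias distribution, up to the factor $2e$.

\begin{theorem}\label{thm:lower}
Let $n\ge k+2$ and $d\ge k/q$. For every estimator, the supremum over $M$ in the single-layer model of the expected number of missed rows is at least $q_0k/(2eq)$.
\end{theorem}

\begin{proof}
Fix $0<\eta<\gamma$, put $r=\lfloor1/q\rfloor$, and draw $\xi_1,\dots,\xi_k$ independently and uniformly from $[-\gamma,-\gamma+\eta]$. For $g\in[k]$, let $v_g\in\R^n$ equal $\gamma-\eta$ in position $g$, $\xi_g$ in position $n$, and $\gamma$ elsewhere. Let $M$ consist of $r$ copies of each $v_g$, followed by zero rows.

The restrictions of $\one,v_1,\dots,v_k$ to the first $n-1$ positions are linearly independent. So a copy $i$ of $v_g$ is determined whenever $b_i>-\gamma+\eta$. Suppose that, in addition, all $r$ copies of $v_g$ have bias below $\gamma-\eta$. Then $Y$ does not depend on $\xi_g$, and the estimator almost surely fails to output $Z_{i,n}=\xi_g+b_i$. As $\eta\to0$, the probability of this event tends to $q_0(1-q)^{r-1}\ge q_0/e$. There are $kr\ge k/(2q)$ such rows.
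\end{proof}

\subsection{Recovering the network parameters}

\begin{corollary}\label{cor:param}
Suppose that any $k$ rows of $A$ are linearly independent, $d\ge r_\delta$, and the latent vectors affinely span $\R^k$. With probability at least $1-\delta$ the following hold.
\begin{enumerate}
\item[(a)] The column space of $\widehat Z_\Ic\Pi$ equals that of $A_\Ic$. Moreover, $\widehat V$ determines $c^1,\dots,c^n$ up to one invertible affine map.
\item[(b)] If $C\one=0$, then $\widehat Z_\Ic\Pi=M_\Ic$.
\item[(c)] Suppose that $C\one=0$, that any $k+1$ latent vectors are affinely independent, and that $B\ge0$. Let $\widehat M=\widehat Z\Pi$, with blank rows set to zero. Then $\|M-\widehat M\|_F^2\le2k\gamma^2(d-|\Ic|)$, whatever the value of $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume $\widehat V=V$. Then $\widehat Z_\Ic\Pi=A_\Ic C\Pi$, and $C\Pi$ has rank $k$. Also, $V$ is spanned by $\one$ and the rows of $C$. This proves (a) and (b). In (c), a row $i\notin\Ic$ has $|\Nc(i)|\le k$. Since $b_i\ge0$, the vector $m_i$ has at most $k$ positive entries. Its entries sum to zero, so $\|m_i\|_1\le2k\gamma$ and $\|m_i\|_2^2\le2k\gamma^2$.
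\end{proof}

If the latent vectors are not centered, the row means of $M$ are confounded with the biases and must be estimated. For Gaussian biases this is a truncated regression problem, as in \cite{DGTZ19}. The next statement is proved in Appendix~\ref{app:one}.

\begin{proposition}\label{prop:means}
In the setting of Corollary~\ref{cor:param}, let $\gamma$ be known and let $B$ have a known Gaussian law. A convex program yields $\widehat M$ such that $\|M_\Ic-\widehat M_\Ic\|_F^2\le C_1nk/\delta$ with probability at least $1-2\delta$. The constant $C_1$ depends only on $\gamma$ and the law of $B$.
\end{proposition}

\section{Representation learning in a deep ReLU-network}\label{sec:deep}

Applied to the last layer of \eqref{eq:model}, Section~\ref{sec:one} yields $h_{l-1}$ only up to an affine map. That map destroys the zeros of $h_{l-1}$, so the method cannot be iterated. The following algorithm does not rely on zeros.

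\subsection{Peeling the layers}

Write $\bar y=(1,y)\in\R^{d+1}$. Given $l,N,K$ and $\epsilon,\delta\in(0,1/2)$, set
\begin{align}\label{eq:param}
\theta=\frac{\epsilon\delta}{100N^3K^2},\quad
\kappa=\frac{\epsilon\theta}{100},\quad
\tau=\frac{\kappa}{N},\quad
R=\Big\lceil\frac{\log(N/\delta)}{\tau^2}\Big\rceil,\quad
n_0=\Big\lceil\frac{2R(N+1)^2}{\delta^2}\Big\rceil .
\end{align}
The algorithm uses $n=n_0+2R$ observations and groups the last $2R$ of them into $R$ pairs.

\begin{enumerate}
\item \textbf{Tangent spaces.} Compute $W=\spn\{\bar y^j(\bar y^j)^T:j\le n_0\}$. For $x\in\R^{d+1}$, define
\[
T(x)=\{w\in\R^{d+1}:xw^T+wx^T\in W\}.
\]
\item \textbf{Folds.} For each of the last $2R$ observations $y$, draw a standard Gaussian vector $v$ in the subspace of $T(\bar y)$ on which the leading coordinate is zero. Let $\Fc(y)$ be the list of those spaces $T(\bar y+\alpha v)$, $\alpha\in\R$, whose dimension exceeds $\dim T(\bar y)$.
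\item \textbf{Peeling.} Put $\hE_{l+1}=\{0\}$. For $t=l,\dots,1$, let
\begin{align}\label{eq:peel}
\hE_t=\hE_{t+1}+\sum_{\text{pairs }(y,y')}\ \sum_{F\in\Fc(y),\,F'\in\Fc(y')}\big[(F+\hE_{t+1})\cap(F'+\hE_{t+1})\big].
\end{align}
\item \textbf{Output.} For $0\le t<l$, let $\Phi_t(y)$ be the orthogonal projection of $\bar y$ onto $\hE_{t+1}^\perp$.
\end{enumerate}

In Step 2, $T(\bar y+\alpha v)$ is the kernel of a matrix $P_0+\alpha P_1$ with $d+1$ columns. Choose a largest nonsingular square submatrix of $P_0$. The kernel can be larger than that of $P_0$ only at a root of the corresponding minor, which is a nonzero polynomial in $\alpha$ of degree at most $d+1$. So each list has at most $d+1$ members, and the algorithm uses $\mathrm{poly}(n,d)$ operations.

\begin{theorem}\label{thm:deep}
Assume (A1)--(A3), and let $n=O\big(N^{10}(K/(\epsilon\delta))^4\log(N/\delta)\big)$ be as above. Suppose that the network is $(\delta/n)$-regular with probability at least $1-\delta$ over the biases. Then, with probability at least $1-7\delta$, there are a set $G\subseteq\R^k$ with $\mu(G)\ge1-\epsilon$ and injective affine maps $J_t:\R^{d_t}\to\R^{d+1}$ such that
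\[
\Phi_t\big(h_l(c)\big)=J_t\big(h_t(c)\big)\qquad\text{for all }c\in G\text{ and }0\le t<l.
\]
\end{theorem}

In particular, composing $\Phi_0$ with a Gaussian $k\times(d+1)$ matrix returns every $c\in G$ exactly, up to one invertible affine map of $\R^k$. The proof needs convenient coordinates and three lemmas, which are proved in Appendix~\ref{app:deep}.

\medskip\noindent\textbf{State coordinates.}
Fix the biases and a choice of anchors as in (R1). Call the other neurons \emph{units}. The \emph{state space} consists of the vectors $x=(x_0,c,(u_i))$, with $x_0\in\R$, $c\in\R^k$ and one coordinate $u_i$ for each unit. Its dimension is at most $N+1$, since layer $1$ has at least $k$ anchors. Define linear maps $H_t$ and linear forms $z_i$ on this space by $H_0x=c$ and, for a neuron $i$ of layer $t$,
\[
z_i(x)=\langle a_i,H_{t-1}x\rangle+b_ix_0,\qquad
(H_tx)_i=\begin{cases}z_i(x)&\text{if $i$ is an anchor},\\ u_i(x)&\text{if $i$ is a unit}.\end{cases}
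\]
Let $x(c)$ be the state with $x_0=1$, latent part $c$, and $u_i=\relu(z_i)$ for every unit. If all anchors are active at $c$, then $H_tx(c)=h_t(c)$ for all $t$. Put
\[
E_t=\{x:x_0=0,\ c=0,\ u_i=0\text{ for all units in layers below }t\},\qquad1\le t\le l+1.
\]
Since the weight vectors of the anchors span, induction on $t$ gives
\begin{align}\label{eq:kernel}
\ker\big(x\mapsto(x_0,H_tx)\big)=E_{t+1}.
\end{align}
As $E_{l+1}=\{0\}$, the map $\Gamma x=(x_0,H_lx)$ is injective.

Suppose that $\bar y^j=\Gamma x(c^j)$ for all $j$. If $x\ne0$ lies in the range of $\Gamma$, then so does every $w\in T(x)$. Indeed, a vector $\phi$ orthogonal to that range is annihilated by every matrix of $W$, so $0=(xw^T+wx^T)\phi=\langle w,\phi\rangle x$. Hence Steps 1--3 take place inside the range of $\Gamma$, which we identify with the state space. From now on $W$ denotes $\spn\{x(c^j)x(c^j)^T:j\le n_0\}$.

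\medskip\noindent\textbf{Pieces and folds.}
A \emph{pattern} $s$ assigns a bit $s_i$ to each unit, and $s^i$ denotes $s$ with bit $i$ flipped. The pattern $s(c)$ has $s_i=1$ exactly when $z_i(x(c))>0$. Define
\[
L_s=\{x:u_j=s_jz_j\text{ for all units }j\},\qquad
F_{s,i}=\{x:u_j=s_jz_j\text{ for all units }j\ne i\}.
\]
These equations are triangular. So $(x_0,c)$ are free coordinates on $L_s$, and $(x_0,c,u_i)$ are free coordinates on $F_{s,i}$. Let $w_{s,i}\in F_{s,i}$ be the vector with $x_0=0$, $c=0$ and $u_i=1$. If $i$ lies in layer $t$ and $e_i$ is the coordinate vector of $u_i$, then
\begin{align}\label{eq:w}
w_{s,i}\in e_i+E_{t+1}.
\end{align}
A pattern $s$ is \emph{covered} if $xx^T\in W$ for all $x\in L_s$. Let $\eta=\mu\{c:s(c)\text{ is not covered}\}$.

There may be exponentially many patterns, and a new observation need not share its pattern with any earlier one. Its pattern is nevertheless likely to be covered.

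\begin{lemma}\label{lem:cover}
Over the first $n_0$ latent vectors, $\avg\,\eta\le(N+1)^2/(n_0+1)$.
\end{lemma}

The next two lemmas hold for almost every value of the biases and every choice of anchors.

\begin{lemma}\label{lem:fold}
For almost every $c$ whose pattern $s$ is covered, the following holds almost surely over the direction $v$. Every member of the list computed from $x(c)$ has the form $F_{s,i}$. If $s^i$ is covered and is the pattern of some latent vector, then the list contains $F_{s,i}$, and $F_{s,i}=L_s+L_{s^i}$.
\end{lemma}

\begin{lemma}\label{lem:sound}
Let $s$ and $s'$ differ in at least $k+3$ units of layer $1$ and in at least one unit of every other layer. Then, for all units $i,j$ and all $t\in[l]$,
\[
(F_{s,i}+E_{t+1})\cap(F_{s',j}+E_{t+1})\subseteq E_t .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Put $\rho=\delta/n$. By \eqref{eq:param}, $\rho\le\delta/(2R)\le\kappa$.

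\medskip\noindent\textbf{A short step rarely switches two neurons.}
Let $(c,c^+)$ be the pair of Lemma~\ref{lem:step}. For given biases, let $\xi$ be the probability that the sets of neurons active at $c$ and at $c^+$ differ in two or more places. We average over the biases, as in \cite{HR19}. Fix $c,c^+$ and reveal the biases in order. Neuron $i$ switches only if $b_i$ falls into an interval that is determined by the earlier layers and has length at most $\Lambda\|c-c^+\|_2$. So two given neurons both switch with probability at most $(p_{\max}\Lambda\|c-c^+\|_2)^2$. Since (R1) forces $k\le N$,
\[
\avg\,\xi\le\binom N2(p_{\max}\Lambda)^2\cdot2k\theta^2\psi^2\le N^3K^2\theta^2=\delta\kappa .
\]
With probability at least $1-2\delta$, the network is therefore $\rho$-regular and has $\xi\le\kappa$. Fix such biases, for which Lemmas~\ref{lem:fold} and~\ref{lem:sound} also hold, and fix the anchors.

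Each of the following requirements adds at most $\delta$ to the failure probability.
\begin{enumerate}
\item[(a)] All anchors are active at all $n$ latent vectors. This follows from (R1).
\item[(b)] All $R$ pairs are separated. This follows from (R2).
\item[(c)] $\eta\le\delta/(2R)$. This follows from Lemma~\ref{lem:cover} and Markov's inequality.
\item[(d)] The last $2R$ latent vectors have covered patterns. This follows from (c) and a union bound.
\end{enumerate}

\noindent\textbf{Construction of the good set.}
We define sets $\R^k=G_{l+1}\supseteq G_l\supseteq\dots\supseteq G_1$ such that membership of $c$ in $G_t$ depends only on the bits of $s(c)$ in layers $t,\dots,l$. Given $G_{t+1}$ and a unit $i$ of layer $t$, let
\[
X_i=\big\{c\in G_{t+1}:\ s(c)\text{ and }s(c)^i\text{ are covered, and }s(c)^i=s(c')\text{ for some }c'\in G_{t+1}\big\}.
\]
Call $i$ \emph{heavy} if $\mu(X_i)\ge\tau$, and \emph{light} otherwise. Starting from $G_{t+1}$, process the light units of layer $t$ one at a time. At each of them, split the current set according to the bit of that unit and keep a part of largest measure. The final set is $G_t$.

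We claim that every set $S$ arising in this process has $\mu(S)\ge1-2\epsilon/3$. The patterns of $c$ and $c^+$ are both covered and differ in at most one bit, except with probability $\xi+2\rho+2\eta$. The term $2\rho$ accounts for inactive anchors. Outside this exception, suppose that $c\in S$ and $c^+\notin S$. Then the patterns differ in exactly one unit $i$, and $i$ is a light unit already processed, say in layer $r$. We have $c\in S\subseteq G_{r+1}$. Also $c^+\in G_{r+1}$, because the two patterns agree above layer $r$. Hence $c\in X_i$, and
\[
\pr(c\in S,\ c^+\notin S)\le\xi+2\rho+2\eta+N\tau\le6\kappa .
\]
Lemma~\ref{lem:step} gives $\min\{\mu(S),1-\mu(S)\}\le66\kappa/\theta<2\epsilon/3<1/3$. By induction, the set preceding $S$ has measure above $2/3$, so $\mu(S)>1/3$. The claim follows.

The sets $X_i$ depend only on the biases and the first $n_0$ latent vectors. So the following fails with probability at most $N(1-\tau^2)^R\le\delta$.
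\begin{enumerate}
\item[(e)] For every heavy unit $i$, one of the $R$ pairs has both latent vectors in $X_i$.
\end{enumerate}
The total failure probability is at most $7\delta$. We assume (a)--(e) from now on. By (a), the algorithm can be analyzed in state coordinates.

\medskip\noindent\textbf{The peeling invariant.}
Let $U_t=\sum_{c\in G_t}L_{s(c)}$, so that $U_t\subseteq U_{t+1}$. We prove by downward induction that
\begin{align}\label{eq:inv}
U_t\cap E_t\subseteq\hE_t\subseteq E_t .
\end{align}
For $t=l+1$ all three spaces are zero. Assume \eqref{eq:inv} for $t+1$. By (b), (d) and Lemmas~\ref{lem:fold} and~\ref{lem:sound}, every summand in \eqref{eq:peel} lies in $E_t$. This is the second inclusion.

Let $i$ be a heavy unit of layer $t$, and let $s,s'$ be the patterns of the pair given by (e). By Lemma~\ref{lem:fold}, the two lists contain $F_{s,i}$ and $F_{s',i}$ respectively, and both spaces lie in $U_{t+1}$. By \eqref{eq:w} and the induction hypothesis,
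\[
w_{s,i}-w_{s',i}\in U_{t+1}\cap E_{t+1}\subseteq\hE_{t+1}.
\]
So $w_i:=w_{s,i}$ belongs to $(F_{s,i}+\hE_{t+1})\cap(F_{s',i}+\hE_{t+1})$, and hence to $\hE_t\cap U_{t+1}$.

Now take $x\in U_t\cap E_t$. The forms $z_i$ of layer $t$ vanish on $E_t$. If $i$ is a light unit of layer $t$, its bit has a constant value $s_i$ on $G_t$. Thus $u_i=s_iz_i$ on all of $U_t$, and $u_i(x)=0$. Summing over the heavy units of layer $t$, we get
\[
x-\sum_{i}u_i(x)\,w_i\in U_{t+1}\cap E_{t+1}\subseteq\hE_{t+1}.
\]
Therefore $x\in\hE_t$, which proves \eqref{eq:inv}.

\medskip\noindent\textbf{Conclusion.}
Let $G$ consist of the $c\in G_1$ at which all anchors are active. Then $\mu(G)\ge1-2\epsilon/3-\rho\ge1-\epsilon$. Fix $0\le t<l$, and consider two linear maps on $U_1$. The first sends $x$ to $(x_0,H_tx)$. The second sends $x$ to the projection of $\Gamma x$ that defines $\Phi_t$. By \eqref{eq:kernel} and \eqref{eq:inv}, both have kernel $U_1\cap E_{t+1}$. So the second equals the first followed by an injective linear map $\bar J_t$. Since $d_t\le d$ by (R1), $\bar J_t$ extends to an injective linear map $\R^{d_t+1}\to\R^{d+1}$. Put $J_t(h)=\bar J_t(1,h)$, and evaluate both maps at $x(c)$ for $c\in G$.
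\end{proof}

\subsection{Explicit conditions for regularity}

The next result replaces regularity by conditions on the weights, the bias law and the latent density. Condition (ii) is the multilayer form of the assumption $\|M\|_\infty\le\gamma$. Condition (i) forces the widths to grow geometrically, which Theorem~\ref{thm:deep} itself does not require.

\begin{corollary}\label{cor:explicit}
Assume (A1)--(A3). Let the biases be copies of $B$, where $q=\pr(B>\gamma)>0$ and the density of $B$ is at least $p_{\min}>0$ on $[-\gamma,\gamma]$. Suppose that, for some $\lambda\ge1$:
\begin{enumerate}
\item[(i)] $\|(A_t)_Sv\|_1\ge\lambda\|v\|_1$ for all $t$, all $v$, and all $S\subseteq[d_t]$ with $|S|\ge qd_t/2$;
\item[(ii)] $\max_t\|A_th_{t-1}(c)\|_\infty\le\gamma$, except with probability $\zeta$ over $c$ and the biases;
\item[(iii)] the density of $\mu$ is at most $(\lambda p_{\min}/120)^k$.
\end{enumerate}
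There is an absolute constant $C_2$ such that the conclusion of Theorem~\ref{thm:deep} holds whenever
\[
k\ge C_2\log\frac{NK}{\epsilon\delta}\qquad\text{and}\qquad\zeta\le\Big(\frac{\epsilon\delta}{NK}\Big)^{C_2}.
\]
\end{corollary}

\begin{proof}
Take as anchors of layer $t$ the set $S_t$ of its neurons with $b_i>\gamma$. Condition (i) forces $\lceil qd_t/2\rceil\ge d_{t-1}\ge k$. By the Chernoff bound, the event $\mathcal S$ that $|S_t|\ge qd_t/2$ for all $t$ fails with probability at most $le^{-(k-1)/4}$. On $\mathcal S$, the weight vectors of the anchors span, by (i). All anchors are active at any $c$ that obeys the bound in (ii).

Let $c,c'$ be independent and put $r=8k/(\lambda p_{\min})$. An $\ell_1$ ball of radius $r$ has volume at most $(2er/k)^k$. So (iii) gives
\[
\pr(\|c-c'\|_1<r)\le(16e/120)^k\le e^{-k}.
\]
Fix $t$, and condition on $c$, $c'$ and the biases below layer $t$. Suppose that $\|c-c'\|_1\ge r$, that $|S_j|\ge qd_j/2$ for $j<t$, and that both vectors obey the bound in (ii) up to layer $t$. These events are determined by the conditioning. The anchors pass differences on linearly, so repeated use of (i) gives
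\[
\big\|A_t\big(h_{t-1}(c)-h_{t-1}(c')\big)\big\|_1\ge\lambda^t\|c-c'\|_1\ge8k/p_{\min}.
\]
The number of neurons of layer $t$ that are active at exactly one of $c,c'$ is thus a sum of independent indicators with mean at least $8k$. It is at least $4k\ge k+3$, except with probability $e^{-k}$.

Let $\rho_1$ and $\rho_2$ be the failure probabilities in (R1) and (R2) for given biases. We have shown that $\avg[1_{\mathcal S}(\rho_1+\rho_2)]\le3\zeta+(l+1)e^{-k}$. By Markov's inequality, the network fails to be $(\delta/n)$-regular with probability at most
\[
le^{-(k-1)/4}+\frac n\delta\big(3\zeta+(l+1)e^{-k}\big).
\]
This is at most $\delta$ when $C_2$ is large enough.
\end{proof}

\begin{remark}
The conditions can be met with growing depth. Fix $\epsilon$ and $\delta$. Let $B$ be uniform on $[-2,2]$, and take $\gamma=1$ and $\lambda=480$. Let $\mu$ be any log-concave law on $[-3,3]^k$ with density at most $1$, so that (iii) holds. For a large constant $C_3$, let
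\[
\sigma^{-2}=C_3\log d,\qquad k\ge C_3\log d,\qquad d_t\ge C_3d_{t-1}/\sigma .
\]
This allows depth of order $\log d/\log\log d$. Matrices $A_t$ with independent $N(0,\sigma^2/d_{t-1})$ entries satisfy the other conditions with probability tending to one as $d\to\infty$.

To see (i), note that slabs in $\R^{d_{t-1}}$ have VC dimension $O(d_{t-1})$. By uniform convergence, for every $v\neq0$ at most $d_t/16$ rows have $|\langle a_i,v\rangle|\le\sigma\|v\|_2/(100\sqrt{d_{t-1}})$. So any $d_t/8$ rows contribute at least $\sigma d_t\|v\|_1/(1600d_{t-1})$. For (ii), we have $\|h_{t-1}\|_\infty\le3$ as long as the bound holds in the earlier layers. Hence the mean of $\zeta$ over the weights is at most $2Ne^{-1/(18\sigma^2)}$. Finally, $N\le2d$ and $\|A_t\|\le3\sigma\sqrt{d_t/d_{t-1}}$, so $\Lambda\le\sqrt d$ and $K=O(d)$. Random weights serve here only to exhibit an example.
\end{remark}

\appendix

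\section{Proofs of Section~\ref{sec:tools}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $h=\theta\psi$. Let $\tilde c=c+hg$, where $c\sim\mu$ and $g$ is an independent standard Gaussian vector. Given $\tilde c$, let $c^+$ be an independent draw from the conditional law of $c$. The pair $(c,c^+)$ is exchangeable, and
\[
\avg\|c-c^+\|_2^2=2\,\avg\|c-\avg[c\mid\tilde c]\|_2^2\le2\,\avg\|c-\tilde c\|_2^2=2kh^2 .
\]
Let $\beta=\pr(c\in S,\ c^+\notin S)$ and $f(c)=\pr(c^+\in S\mid c)$. Exchangeability gives $\int|f-1_S|\,d\mu=2\beta$. We can write $f(c)=\avg_g\,\phi(c+hg)$ with $0\le\phi\le1$. The derivative of $f$ along a unit vector $v$ is $h^{-1}\avg_g[\phi(c+hg)\langle g,v\rangle]$, so $\|\nabla f\|_2\le1/(\sqrt{2\pi}\,h)$.

Let $F$ be $3f-1$ clipped to $[0,1]$. Then $|F-1_S|\le\frac32|f-1_S|$. The gradient of $F$ vanishes almost everywhere outside the set $\{1/3<f<2/3\}$. On that set $|f-1_S|>1/3$, so its measure is at most $6\beta$. By \eqref{eq:cheeger},
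\[
\min\{\mu(S),1-\mu(S)\}=\inf_a\int|1_S-a|\,d\mu\le3\beta+\frac{18\psi\beta}{\sqrt{2\pi}\,h}\le\frac{11\beta}{\theta}.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:one}}\label{app:one}

\begin{proof}[Proof of Proposition~\ref{prop:means}]
Let $\sigma^2$ be the variance of $B$, and put $\bar m=M\one/n$ and $\bar z_i=\bar m_i+b_i$. The set $\Nc(i)=\{j:(\Pi m_i)_j>-\bar z_i\}$ grows with $\bar z_i$. So $i\in\Ic$ exactly when $\bar z_i>\tau_i$, for a threshold $\tau_i\in[-2\gamma,2\gamma]$ that can be computed from $V$ and $\Pi m_i$.

Given $\Ic$, the variables $\bar z_i$, $i\in\Ic$, are therefore independent truncated Gaussians. With respect to the measure $p(z)1_{\{z>\tau_i\}}dz$, they have densities $\exp(\bar m_iz/\sigma^2-\Psi_i(\bar m_i))$, where $\Psi_i$ is the log-normalizer. The number $\sigma^4\Psi_i''(v)$ is the variance of a truncated Gaussian, which is positive and continuous in $(v,\tau_i)$. By compactness, $0<\alpha_0\le\Psi_i''\le\alpha_1$ on $[-\gamma,\gamma]$, with constants depending only on $\gamma$ and the law of $B$.

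Let $\hat v$ maximize the concave function $\sum_{i\in\Ic}(v_i\bar z_i/\sigma^2-\Psi_i(v_i))$ over the vectors $v$ in the column space of $A_\Ic$ with $\|v\|_\infty\le\gamma$. The vector $\bar m_\Ic$ is feasible. The gradient $g$ at that point has independent centered entries of variance at most $\alpha_1$. Let $P$ be the orthogonal projection onto the column space, which has dimension at most $k$. Strong concavity gives
\[
\frac{\alpha_0}2\|\hat v-\bar m_\Ic\|_2^2\le\langle Pg,\hat v-\bar m_\Ic\rangle,\qquad\text{and so}\qquad\avg\|\hat v-\bar m_\Ic\|_2^2\le\frac{4\alpha_1k}{\alpha_0^2}.
\]
When $\widehat V=V$, all data of this program can be computed from $Y$. The estimate $\widehat M_\Ic=\widehat Z_\Ic\Pi+\hat v\one^T$ then has squared error $n\|\hat v-\bar m_\Ic\|_2^2$. Markov's inequality and a union bound with Theorem~\ref{thm:one} finish the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:deep}}\label{app:deep}

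We first record two consequences of (A1) and (A2). Parametrize $L_s\cap\{x_0=1\}$ by $c$, and let $z_{s,i}(c)$ be the restriction of $z_i$ to this affine space. Almost surely over the biases, the following hold for every choice of anchors.
\begin{enumerate}
\item[(G1)] For every pattern $s$, no $z_{s,i}$ is identically zero. Those that are not constant vanish on distinct hyperplanes.
\item[(G2)] Any $k+1$ of the vectors $(b_i,a_i)$ of layer $1$ are linearly independent.
\end{enumerate}
For (G1), fix the anchors, the pattern and the units involved; there are finitely many choices. The bias $b_j$ enters $z_{s,j}$ as an additive constant, and does not enter $z_{s,i}$ for $i<j$. So, given the other biases, at most one value of $b_j$ makes $z_{s,j}$ identically zero or gives it the same zero hyperplane as $z_{s,i}$. For (G2), each determinant is a linear function of the biases, and this function is nonzero by (A1).

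\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Suppose that $s$ is not covered. Then some linear functional vanishes on $W$ but not on all matrices $xx^T$ with $x\in L_s$. It defines a nonzero quadratic form on $L_s$, whose restriction to $x_0=1$ is a nonzero polynomial in $c$. Since $\mu$ has a density, $x(c)x(c)^T\notin W$ for $\mu$-almost every $c$ with pattern $s$.

Hence $\avg\,\eta$ is at most the probability that the matrix $x(c)x(c)^T$ of a fresh latent vector lies outside the span of the $n_0$ earlier ones. Among any $n_0+1$ such matrices, at most $(N+1)^2$ lie outside the span of the others. The bound follows by exchangeability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
Let $s$ be covered, and let $x\in L_s$ have $x_0=1$. Polarization gives $L_s\subseteq T(x)$. For each unit $j$, the quadratic form $u_j(u_j-z_j)$ vanishes at every state $x(c)$. The associated linear functional on symmetric matrices therefore vanishes on $W$. For $w\in T(x)$, using $u_j(x)=s_jz_j(x)$, we obtain
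\[
0=u_j(x)\,(u_j-z_j)(w)+u_j(w)\,(u_j-z_j)(x)=(2s_j-1)\,z_j(x)\,(u_j-s_jz_j)(w).
\]
Consequently $T(x)=L_s$ if $z_j(x)\ne0$ for all units $j$. If $i$ is the only unit with $z_i(x)=0$, then $L_s\subseteq T(x)\subseteq F_{s,i}$.

By (G1), almost every $c$ lies on none of the zero hyperplanes, and then $T(x(c))=L_s$. The direction $v$ has a density on $L_s\cap\{x_0=0\}$. So, almost surely, the line $x(c)+\alpha v$ meets each zero hyperplane in exactly one point, and these points are distinct. Since $L_s$ has codimension one in $F_{s,i}$, every member of the list is some $F_{s,i}$.

Now suppose that $s^i=s(c')$ is covered. The form $z_i$ involves only earlier layers, so $z_{s,i}=z_{s^i,i}$. This function is positive at exactly one of $c$ and $c'$, so it is not constant. The line therefore contains a point $x$ with $z_i(x)=0$. This point also lies in $L_{s^i}$, so $T(x)\supseteq L_s+L_{s^i}$. The two summands are distinct hyperplanes of $F_{s,i}$, because $z_i$ does not vanish identically on $L_s$. Hence $T(x)=L_s+L_{s^i}=F_{s,i}$.
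\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Let $x$ lie in the intersection. For a unit $g$ in one of the layers $1,\dots,t$, the forms $u_g$ and $z_g$ vanish on $E_{t+1}$. For such units we therefore have
\begin{align}\label{eq:two}
u_g(x)=s_gz_g(x)\quad\text{if }g\ne i,\qquad\qquad u_g(x)=s'_gz_g(x)\quad\text{if }g\ne j .
\end{align}
In particular, $z_g(x)=0$ whenever $g\notin\{i,j\}$ and $s_g\ne s'_g$. Layer $1$ contains at least $k+1$ such units, so (G2) gives $x\in E_1$.

Suppose that $x\in E_r\setminus E_{r+1}$ for some $r<t$. All forms $z_g$ of layer $r$ vanish at $x$. By \eqref{eq:two}, a unit $g$ of layer $r$ with $u_g(x)\ne0$ must equal both $i$ and $j$. Such a unit exists, because $x\notin E_{r+1}$. Hence $i=j$ lies in layer $r$, and $H_rx$ has exactly one nonzero entry.

Choose a unit $g$ of layer $r+1\le t$ with $s_g\ne s'_g$. Then $g\notin\{i,j\}$, so $0=z_g(x)=\langle a_g,H_rx\rangle$. This is impossible, since $a_g$ has no zero entry by (A1). Therefore $x\in E_t$.
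\end{proof}

\end{document}
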